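\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\noindent{\LARGE Hidden States Multiply: Universal Approximation Thresholds of Restricted Boltzmann Machines with Discrete Units}

\bigskip\noindent
{\bf Keywords:} Restricted Boltzmann machine, na\"ive Bayes model, universal approximation, Hadamard product, $q$-ary variable
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
A restricted Boltzmann machine with $n$ visible $q$-ary units and hidden units of cardinalities $k_1,\ldots,k_m$ is known to be a universal approximator when the sum $1+\sum_j(k_j-1)$ reaches $q^{n-1}$ (Mont\'ufar, 2014). We show that it is enough for the \emph{product} $\prod_jk_j$ to reach $(1+\epsilon)q^{n-1}$, provided that the model has $C(q,\epsilon)\,q^n$ parameters. Since the product must be at least $q^{n-1}$, this identifies the universal hidden state spaces up to a constant factor. For example, each of the first $\log_2n-\omega(1)$ binary hidden units added to a na\"ive Bayes model asymptotically halves the number of mixture components that it needs. We also prove a lower bound showing that this range is exact: there are machines with more than $q^{n-1}$ joint hidden states and an arbitrarily large constant multiple of $q^n$ parameters that are not universal.

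\section{Introduction}

A \emph{restricted Boltzmann machine} (RBM) is an undirected stochastic network in which a layer of visible units interacts with a layer of hidden units. A hidden unit with $k$ states contributes one factor to the visible distribution, namely a mixture of $k$ product distributions. A single large hidden unit gives a \emph{na\"ive Bayes model}, and many binary hidden units give the usual RBM. This note asks which hidden state spaces, at or between these extremes, allow the network to approximate every distribution on its visible states.

For $n$ binary visible units, Mont\'ufar and Ay (2011) showed that $2^{n-1}-1$ binary hidden units are sufficient, and Mont\'ufar and Rauh (2017) lowered this to $O(2^n\log(n)/n)$. General state spaces were treated by Mont\'ufar (2014, Theorem~5), as part of a study of narrow belief networks, and by Mont\'ufar and Morton (2015a). In their construction each hidden state is responsible for $q$ visible states, and the contributions of different hidden units add. The resulting bound is exact for one hidden unit, although it exceeds the parameter count by a factor of order $n$. We know of no published improvement for networks with few hidden units. We determine how far the bound can be improved, with two results.

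First, the contributions of the hidden units can be made to multiply. If a na\"ive Bayes model is supplied with further hidden units having $R=o(n)$ joint states, then the number of mixture components needed for universal approximation drops by the factor $(1+o(1))R$. No larger factor is possible. It does not matter how the $R$ joint states are divided among the additional units.

Second, we find an obstruction that is detected neither by counting hidden states nor by counting parameters. For small additional units, such as binary ones, it shows that exact multiplication ends as soon as $R$ is any positive fraction of $n$.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:simplices} reduces universal approximation to a covering problem. Section~\ref{sec:chains} prepares two decompositions of the state space, and Section~\ref{sec:cover} builds the covering. Section~\ref{sec:upper} completes the proof of sufficiency. Section~\ref{sec:lower} proves the lower bound.

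\section{Preliminaries}\label{sec:prelim}

Fix $q\ge2$, and let $Q=\{0,\ldots,q-1\}$ and $[r]=\{1,\ldots,r\}$. Implicit constants may depend on $q$. We order $Q^n$ coordinatewise, put $|x|=\sum_tx_t$, and write $\dist$ for Hamming distance. A \emph{line} is a set of $q$ states obtained by varying one coordinate, its \emph{direction}.

A function on a product of finite sets is \emph{additive} if it has the form $\phi(x)=\sum_t\phi_t(x_t)$. On $Q^n$ these functions form a space of dimension $d=n(q-1)+1$. The model $\RBM_n(k_1,\ldots,k_m)$, with $k_j\geq2$, consists of the distributions
\[
p(x)\;\propto\;\prod_{j\in[m]}\ \sum_{i\in[k_j]}\exp\phi_{j,i}(x),\qquad x\in Q^n,
\]
where the $\phi_{j,i}$ are additive. It contains every model obtained by lowering cardinalities or deleting hidden units. It is a \emph{universal approximator} if it is dense in the set of all distributions on $Q^n$. We write
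\[
S=1+\sum_{j\in[m]}(k_j-1),\qquad J=\prod_{j\in[m]}k_j,\qquad R=\prod_{j\ge2}k_j .
\]
The network has $J$ joint hidden states and $Sd-1$ weights and biases.

We will use the following form of the Littlewood--Offord inequality. Suppose that at least $s$ summands of an additive function $\phi$ on $Q^n$ have range $\max\phi_t-\min\phi_t\ge w>0$. Then, for uniformly distributed $x$ and any half-open interval $I$ of length $w$,
\begin{equation}\label{eq:LO}
\Pr(\phi(x)\in I)\le\sqrt{q/s}.
\end{equation}
To see this, fix a maximizer and a minimizer of each of the $s$ summands. Condition on the set of those $s$ coordinates that take one of their two selected values, and on the values of all other coordinates. If this set has size $N$, the theorem of Erd\H{o}s (1945) bounds the conditional probability by $\binom{N}{\lfloor N/2\rfloor}2^{-N}\le(N+1)^{-1/2}$. Since $N$ is binomial with parameters $s$ and $2/q$, we have $\mathbb E(N+1)^{-1}\le q/s$, and Jensen's inequality gives \eqref{eq:LO}.

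\section{Main Result}\label{sec:main}

The known conditions are the following.

\begin{theorem}[Mont\'ufar, 2014; Mont\'ufar and Morton, 2015a]\label{thm:known}
The model $\RBM_n(k_1,\ldots,k_m)$ is a universal approximator if $S\ge q^{n-1}$. It is a universal approximator only if $J\ge q^{n-1}$ and $Sd\ge q^n$.
\end{theorem}

The condition on $J$ comes from the code $\{x:|x|\equiv0\bmod q\}$, which has minimum distance two and $q^{n-1}$ words. The condition on $Sd$ is the parameter count. Our main result is that these two necessary conditions are nearly sufficient.

\begin{theorem}\label{thm:main}
For every $q\geq2$ and $\epsilon>0$ there is a constant $C=C(q,\epsilon)$ with the following property. For all $n$, $m$, and $k_1,\ldots,k_m$, if
\[
J\ge(1+\epsilon)\,q^{n-1}\qquad\text{and}\qquad Sd\ge C\,q^n,
\]
then $\RBM_n(k_1,\ldots,k_m)$ contains every strictly positive distribution on $Q^n$.
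\end{theorem}

The next result shows that $C$ cannot be independent of $\epsilon$.

\begin{theorem}\label{thm:lower}
Consider universal approximators $\RBM_n(k_1,\ldots,k_m)$ with $n\to\infty$ and $\sum_{j\ge2}k_j^2=o(n^{1/3})$. Then
\[
J\ \ge\ \Big(1+\frac{R}{R+4q^4n}-o(1)\Big)\,q^{n-1}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $k_2,\ldots,k_m$ depend on $n$, and let $k^*$ be the least $k_1$ that gives a universal approximator.
\begin{enumerate}
\item[(i)] If $\sum_{j\ge2}k_j=o(q^n/n)$, then $k^*=\Theta\big(q^n/\min\{R,n\}\big)$.
\item[(ii)] If $R=o(n)$, then $k^*=(1+o(1))\,q^{n-1}/R$.
\item[(iii)] If $\sum_{j\ge2}k_j^2=o(n^{1/3})$, then the formula in (ii) holds only if $R=o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds in (i) and (ii) follow from Theorem~\ref{thm:known}. The upper bounds follow from Theorem~\ref{thm:main}; for (ii), note that $k_1\ge q^{n-1}/R$ implies $Sd/q^n\to\infty$. Part (iii) follows from Theorem~\ref{thm:lower}.
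\end{proof}

\subsection*{Remarks}

Suppose we add one binary hidden unit to a na\"ive Bayes model. Theorem~\ref{thm:known} then saves one of the $q^{n-1}$ components, whereas Corollary~\ref{cor} saves asymptotically half of them. Adding $\lceil\log_2n\rceil$ binary units, or one unit with $n$ states, brings the number of parameters from order $nq^n$ down to order $q^n$. Thus the factor-$n$ excess of na\"ive Bayes models discussed by Mont\'ufar (2014, Section~3) is removed by $O(n\log n)$ additional weights.

In tensor language, the hypotheses of Theorem~\ref{thm:main} imply that every positive $q\times\cdots\times q$ array is an entrywise product of arrays of nonnegative ranks at most $k_1,\ldots,k_m$.

For $\epsilon\le1/2$ we must have $C(q,\epsilon)>1/(48q^4\epsilon)$. Indeed, take binary additional units with $12q^4\epsilon n\le R\le24q^4\epsilon n$, and $k_1=\lceil(1+\epsilon)q^{n-1}/R\rceil$. Then $Sd\ge q^n/(48q^4\epsilon)$, but Theorem~\ref{thm:lower} rules out universality for large $n$. A small example where the two necessary conditions do not suffice, $\RBM_3(2,2)$ with $q=2$, is known from Mont\'ufar and Morton (2015b). That paper also shows that the number of strong modes can double with each binary hidden unit. Its construction gives particular distributions, whereas Theorem~\ref{thm:main} concerns all targets.

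The constants in our construction are very large, and we have not optimized them. We leave open the leading constant of $k^*$ when $R$ is proportional to $n$.

\subsection*{Outline of the Proof}

The substantial case of Theorem~\ref{thm:main} is the one where the first hidden unit has most of the parameters. We proceed as follows.
\begin{itemize}
\item The other units compute a large multiple of a fixed function $h$, and the first unit cancels it. Each state of the first unit then controls one face of the graph of $h$. It remains to cover $Q^n$ by few simplicial faces.
\item A few visible units select a joint state of the other hidden units, which we call an \emph{address}. We seek faces that contain a whole line for each of the $R$ addresses.
\item Only a constant number of visible units is available per address, and with constant probability these are in unusable states. We repair such failures with visible units shared by larger and larger groups of addresses.
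\end{itemize}
For Theorem~\ref{thm:lower} we show that, if almost no joint hidden state is wasted, then the points controlled by a typical state of the first unit agree in almost all coordinates. Most of its weights are then useless.

\section{Simplicial Faces}\label{sec:simplices}

We begin with a criterion in terms of maxima of additive functions. Its last step, from approximation to exact representation, uses Brouwer's theorem in the same way as Smirnov (2026).

\begin{lemma}\label{lem:criterion}
Let $\phi_{j,i}$ be additive, and let $U_{j,i}$ be the set where $\phi_{j,i}=\max_{i'}\phi_{j,i'}$. Call $(j,i)$ \emph{clean} if $U_{j,i}$ meets no $U_{j,i'}$ with $i'\ne i$. Suppose that $\sum_j\max_i\phi_{j,i}$ is constant, and that the functions $\one_{U_{j,i}}\,g$, with $(j,i)$ clean and $g$ additive, span all functions on $Q^n$. Then the RBM contains every strictly positive distribution.
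\end{lemma}

\begin{proof}
We may take the constant to be zero. Write $f=\sum_{j,i}\one_{U_{j,i}}g^f_{j,i}$, where $g^f_{j,i}$ is additive, depends linearly on $f$, and vanishes unless $(j,i)$ is clean. As $K\to\infty$,
\[
\Phi_K(f):=\sum_j\log\sum_i\exp\big(K\phi_{j,i}+g^f_{j,i}\big)\ \longrightarrow\ f+f_0
\]
uniformly on bounded sets, where $f_0(x)=\sum_j\log|\{i:x\in U_{j,i}\}|$. Given $p>0$ and large $K$, the continuous map $f\mapsto f-\Phi_K(f)+\log p$ sends the closed unit ball around $\log p-f_0$ into itself. A fixed point satisfies $\Phi_K(f)=\log p$.
\end{proof}

Let $h$ be a function on a product of finite sets. A nonempty set $F$ is an \emph{$h$-simplex} if
\begin{itemize}
\item every function on $F$ extends to an additive function, and
\item $F$ is the set of maximizers of $h+\phi$ for some additive $\phi$.
\end{itemize}
For $h=0$ these are the $S$-sets used by Mont\'ufar (2013) to study mixtures. It is enough to check the second condition within a product set containing $F$, since an additive penalty excludes all other points. In particular, singletons are $h$-simplices. Nonempty subsets of an $h$-simplex are again $h$-simplices: add to $\phi$ a small multiple of an additive function equal to $0$ on the subset and to $-1$ on the rest of $F$.

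\begin{lemma}\label{lem:cover}
Let $h=h_2+\cdots+h_m$, where $h_j$ is a maximum of $k_j$ additive functions. If $Q^n$ is covered by at most $k_1$ $h$-simplices, then $\RBM_n(k_1,\ldots,k_m)$ contains every strictly positive distribution.
\end{lemma}

\begin{proof}
Passing to subsets, assume that the simplices $F_i$ form a partition. Choose $\phi_{1,i}\le-h$ with equality exactly on $F_i$, and give unused states a very negative constant function. Then $\max_i\phi_{1,i}=-h$, and the states with $U_{1,i}=F_i$ are clean. Apply Lemma~\ref{lem:criterion}.
\end{proof}

When no hidden unit dominates, an elementary argument is enough. It adapts the slicings by Hamming balls with which Cueto, Morton, and Sturmfels (2010) studied the dimension of binary RBMs.

\begin{lemma}\label{lem:balanced}
The RBM contains every strictly positive distribution if $S>q^n$. The same holds if $S-1\ge20q^n/n$ and $k_j-1\le(S-1)/2$ for all $j$.
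\end{lemma}

\begin{proof}
Give one state of each unit the zero function. This leaves $S-1$ free states, and those not used below receive the constant $-1$. For the first claim, use the functions $\frac12-\dist(\cdot,x)$, $x\in Q^n$, in Lemma~\ref{lem:criterion}.

For the second, divide the units into two groups with at least $(S-1)/4$ free states each. Let $e=\lfloor\log_2n\rfloor$ and index $2^e$ of the coordinates by $t\in\mathbb F_2^e$. Define $\zeta(x)=\zeta_0+\sum_t(x_t\bmod2)\,t$ and $D=\{x:\zeta(x)=0\}$. Each $x\notin D$ has a neighbor in $D$, obtained by changing the parity of coordinate $\zeta(x)$. Hence $Q^n$ can be partitioned into $|D|$ stars, each consisting of a center $c\in D$ and some neighbors of $c$. For each star take the additive function with value $3/2$ at $c$, value $1/2$ at the other points of the star, and value $-1/2$ at the remaining neighbors of $c$. It is negative outside the star.

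Let $D_i$ be the set where the first nonzero bit of $\zeta$ is bit $i$. It is invariant under changes of the $2^{e-i}$ coordinates $t$ whose first $i$ bits vanish. Thus it is a disjoint union of $|D_i|q^{-2^{e-i}}$ cylinder sets $Z$. For each of them take the additive function $1-2\dist(\cdot,Z)$. Averaging over $\zeta_0$, we can make the total number of stars and cylinders at most
\[
2^{-e}q^n\Big(1+\sum_{i\ge0}2^i2^{-2^i}\Big)\le5q^n/n.
\]
Assign the stars to the first group and the cylinders to the second. The maxima add up to $\frac12+\one_D+\one_{Q^n\setminus D}=\frac32$. The star states are clean, and every function on a star extends additively. Lemma~\ref{lem:criterion} applies.
\end{proof}

\section{Chains and Ladders}\label{sec:chains}

\subsection*{Encoding the state of a hidden unit}

The next lemma lets a block of visible units act as one $r$-valued variable. It rests on the relation between chains and submodular functions (Lov\'asz, 1983).

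\begin{lemma}\label{lem:bands}
Let $\eta=\sqrt{q/b}<1/r$. There is a maximum $\Psi=\max_{e\in[r]}\Psi_e$ of additive functions on $Q^b$, attained at a unique index $a(z)$ for each $z$, such that $Q^b$ can be partitioned into at most $(1+2r^2\eta)q^b/r$ $\Psi$-simplices, on each of which $a$ is injective.
\end{lemma}

\begin{proof}
Let $w(z)$ count the nonzero entries of $z$. By \eqref{eq:LO}, each value of $w$ has probability at most $\eta$. Hence there are half-integers $\tau_1<\cdots<\tau_{r-1}$ that cut $Q^b$, according to $w$, into bands $Z_1,\ldots,Z_r$ of relative sizes within $\eta$ of $1/r$. Put $\psi(w)=\sum_e\max\{0,w-\tau_e\}$ and $\Psi=\psi\circ w$. This is a maximum of $r$ additive functions, and $a(z)$ is the index of the band of $z$.

Write $z\prec z'$ if $z'$ arises by replacing some zeros of $z$. Fill the coordinates of the zero vector in random order with random nonzero values. Stopping at suitable independent random times couples the uniform distributions on $Z_e$ and $Z_{e+1}$ so that $z\prec z'$. Thus a subset of either band has a neighborhood of at least the same relative size in the other. By Hall's theorem there is a matching that covers the smaller band. These matchings join into chains, whose number is
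\[
|Z_1|+\sum_e\max\{0,|Z_{e+1}|-|Z_e|\}\le(1/r+2r\eta)q^b.
\]

Consider one chain $z^1\prec\cdots\prec z^s$. Let $I_i$ be the set of coordinates filled between $z^i$ and $z^{i+1}$, and let $\lambda_i$ be the slope of the chord of $\psi$ over $[w(z^i),w(z^{i+1})]$. Each of these intervals has a kink in its interior. So the $\lambda_i$ increase strictly, and the polygon $\bar\psi$ formed by the chords meets $\psi$ only at the values $w(z^i)$. On the product set $\{z:z^1\preceq z\preceq z^s\}$,
\[
\psi(w(z^1))+\sum_i\lambda_i\,|\{t\in I_i:z_t\ne0\}|\ \ge\ \bar\psi(w(z))\ \ge\ \Psi(z).
\]
The first inequality holds because filling the cheapest coordinates first minimizes the left side. Equality holds throughout exactly on the chain. Finally, the constant function and one indicator $\one[z_t\neq0]$ from each $I_i$ span the functions on the chain.
\end{proof}

\subsection*{Increasing sequences of lines}

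A \emph{ladder} of length $\lambda$ is a sequence of disjoint lines $\Lambda_0,\ldots,\Lambda_{\lambda-1}$ such that the top point of each is coordinatewise below the bottom point of the next.

\begin{lemma}\label{lem:ladders}
For each $\lambda$ there is $b=O(\lambda^4)$ such that disjoint ladders of length $\lambda$ cover at least half of $Q^b$.
\end{lemma}

\begin{proof}
Let $e=q(4q\lambda)^4$ and $b=qe+1$. Write points as $(z,w)$, with $z\in Q^e$ and $w=(w_0,\ldots,w_{(q-1)e})$. Partition $Q^b$ into lines by letting $w_{|z|}$ vary. By de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk (1951), $Q^e$ can be partitioned into $W$ chains, where $W$ is the size of the largest level set of $|z|$. By \eqref{eq:LO}, $W\le q^e\sqrt{q/e}$.

Fix $w$ and a chain $z^1<\cdots<z^s$. Read $(z^i,w)$ as an opening bracket if it is the top of its line, and as a closing bracket if it is the bottom. Match the brackets in the usual way, and link the lines of each matched pair. Doing this for all $w$ and all chains arranges the lines into disjoint ladders, one for each unmatched closing bracket.

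For uniform $w$, the number of unmatched closing brackets on a chain is the maximum of a centered random walk with $s$ independent steps in $\{0,\pm1\}$. By Doob's inequality its mean is at most $2\sqrt s$. By Cauchy--Schwarz there are at most $2\sqrt{Wq^e}\,q^{b-e}\le q^b/(2q\lambda)$ ladders. Cutting them into pieces of length $\lambda$ discards fewer than $q\lambda$ points from each.
\end{proof}

\section{One Line for Each Address}\label{sec:cover}

Let $A=\prod_i[r_i]$ be a set of \emph{addresses}. Suppose that each coordinate $i$ is assigned a level in $\{l_0+1,\ldots,L\}$, and let $g_l$ be the product of the $r_i$ of level $l$, with $g_{l_0}=1$. We call $A$ \emph{$l_0$-graded} if
\[
g_l\le l^{120}\quad\text{for all $l$},\qquad g_l\ge l^{20}\quad\text{for $l_0+2\le l\le L$}.
\]

\begin{proposition}\label{prop:core}
Let $\epsilon>0$ and let $l_0$ be sufficiently large. There is a constant $C_1=C_1(q,l_0)$ such that for every $l_0$-graded $A$ there are $\nu\le C_1|A|$ and a function
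\[
H(a,y)=\sum_{t\in[\nu]}M_t(a)\,y_t,\qquad\text{with each $M_t$ additive on $A$,}
\]
for which $A\times Q^\nu$ is covered by at most $(1+\epsilon)q^{\nu-1}$ $H$-simplices.
\end{proposition}

The proof occupies this section. The repair of failures along successive coordinate directions is modeled on the iterated product codes of Elias (1954).

\subsection*{Blocks}

A \emph{node} of level $l$ is a set of addresses obtained by fixing all coordinates of level greater than $l$. It has $N_l=g_{l_0}\cdots g_l\le l^{120l}$ elements, and $A$ is the only node of level $L$. The \emph{children} of a node of level $l$ are the nodes of level $l-1$ inside it. A \emph{column} of level $l$ is obtained by fixing all coordinates of level different from $l$. A node is partitioned by the columns of its level, and each of these meets each child once. Nodes and columns of level $l_0$ are singletons, and these nodes have no children.

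For each $l=l_0,\ldots,L$, in this order, we introduce $3l^2$ \emph{rounds}, each with a partition of $A$ into \emph{classes}:
\begin{itemize}
\item $l^2$ \emph{lifting rounds} whose classes are the nodes of level $l$;
\item $l^2$ lifting rounds whose classes are the columns of level $l$;
\item $l^2$ \emph{line rounds} whose classes are the columns of level $l$.
\end{itemize}
Put $s=l^4$. In each round, every class receives its own block $B$ of $b_l=O(l^{16})$ coordinates, equipped with the ladders of length $2s+3$ from Lemma~\ref{lem:ladders}. We denote the class of $B$ by $A_B$. The total number of coordinates is
\[
\nu\le\sum_l3l^2b_l\,|A|/g_l\le C_1|A|.
\]

Define $H(a,y)=\sum_BM_B(a)\,|y_B|$ as follows. For a lifting block let $M_B(a)=-K\dist(a,A_B)$, with $K>0$ chosen later. For a line block of level $l$ let
\[
M_B(a)=\rho_l(a)-g_l\dist(a,A_B),
\]
where $\rho_l(a)\in\{0,\ldots,g_l-1\}$ is the mixed-radix number formed by the coordinates of level $l$. These functions are additive, since the classes are cylinder sets.

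\subsection*{Configurations and their cells}

A point of a block that lies on the line $\Lambda_u$ of a ladder has \emph{height} $u$. Its \emph{position} $v\in Q$ is its entry in the direction of that line.

A \emph{setting} of a round consists of a type $\omega\in\{0,1,2\}$ and a base point $c_B$ for each of its blocks. A block is \emph{active} if $c_B$ lies on a ladder at a height given in the following table. Otherwise it is \emph{idle}. An active block has a line $\Lambda_B$ and an upper point $c'_B$ on the same ladder, where $c'_B$ has the same position as $c_B$:
\[
\begin{array}{c|c|c|c}
\omega&\text{height $u$ of $c_B$}&\text{height of $\Lambda_B$}&\text{height of $c'_B$}\\\hline
0&s+1\le u\le2s&u+1&u+2\\
1&0\le u\le s-1&s&s+1\\
2&0\le u\le s-1&s+1&s+2
\end{array}
\]
In all cases $\Lambda_B$ lies between $c_B$ and $c_B'$.

Each round has a fixed residue $\gamma$ modulo $s$, chosen later. A setting is \emph{admissible} if $\omega=0$, or if the heights of its base points add up to $\gamma$ modulo $s$. Points outside the ladders count as zero in sums of heights or positions. A \emph{configuration} is a choice of an admissible setting for every round.

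The \emph{cell} of a configuration is
\[
F=\bigcup_{a\in A}\ \{a\}\times\prod_BV_{a,B}\ \subseteq\ A\times Q^\nu,
\]
where $V_{a,B}=\{c_B\}$ except in the following cases.
\begin{itemize}
\item If $B$ is an active lifting block, then $V_{a,B}=\{c'_B\}$ for all $a\in A_B$.
\item The line rounds are processed in order, and initially all addresses are \emph{waiting}. Suppose that a line block $B$ is active and $A_B$ contains a waiting address. Let $a^*$ be the one with least $\rho_l$. Then $B$ \emph{serves} $a^*$, which stops waiting. We put $V_{a^*,B}=\Lambda_B$, and $V_{a,B}=\{c'_B\}$ for all $a\in A_B$ with $\rho_l(a)>\rho_l(a^*)$.
\end{itemize}
No address is served twice, so $|F|\le q|A|$.

\begin{lemma}\label{lem:reach}
For any choice of the residues, the cells cover $A\times Q^\nu$.
\end{lemma}

\begin{proof}
Given $(a,y)$, we choose the settings one round at a time. Put $c_B=y_B$ for all blocks with $a\notin A_B$, and consider the one remaining block $B$. The earlier rounds determine whether $V_{a,B}$ would be $\{c_B\}$, $\Lambda_B$, or $\{c'_B\}$ if $B$ were active.

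In the first case take $\omega=0$ and $c_B=y_B$. The same choice works in the other cases, by making $B$ idle, unless $y_B$ has a height $u\in[s+1,2s]$. For such $y_B$ we choose $c_B$ on the same ladder and in the same position. To obtain $y_B\in\Lambda_B$, use type $0$ if $u\ge s+2$ and type $2$ if $u=s+1$. To obtain $y_B=c'_B$, use type $0$ if $u\ge s+3$ and type $u-s$ otherwise. In types $1$ and $2$ the height of $c_B$ is free in $\{0,\ldots,s-1\}$, and we choose it to make the setting admissible.
\end{proof}

\subsection*{Good cells are simplices}

We define recursively that a node of level $l$ is \emph{good} if
\begin{itemize}
\item each of its columns has an active lifting block and an active line block of level $l$;
\item each of its children has an active lifting block of level $l-1$; and
\item at most one of its children is not good.
\end{itemize}
A configuration is good if the node $A$ is good, and \emph{bad} otherwise.

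\begin{lemma}\label{lem:good}
For sufficiently large $K$, in every good configuration all addresses are served and the cell is an $H$-simplex.
\end{lemma}

\begin{proof}
We first prove two claims about a good node $T$ of level $l$, by induction on $l$:
\begin{enumerate}
\item[(a)] All its addresses are served by the end of the rounds of level $l$.
\item[(b)] There is a family of active lifting blocks with classes in $T$ whose indicators $\one_{A_B}$ span $\mathbb R^T$ and have $\one_T$ as a combination with strictly positive coefficients.
\end{enumerate}
Both are clear for $l=l_0$. At a higher level, each column contains at most one waiting address, which is served by an active line block. This gives (a). For (b), take the families of the good children, one block for the remaining child if there is one, and one block for each column. The families of the good children span the functions supported on those children, and the columns supply the remaining dimensions. Positivity follows because the indicators of all children and all columns add up to $2\cdot\one_T$.

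Next we show that all functions on the cell $F$ extend additively. For an active lifting block, a coordinate in which $c_B$ and $c'_B$ differ yields $\one_{A_B}(a)$. By (b) we obtain all functions of $a$. Suppose $B$ serves $a^*$, and $\Lambda_B$ has direction $t$. On $F$, the function $\one[y_t=v]$ differs by a function of $a$ from the indicator of the single point with $a=a^*$ and $y_t=v$. By (a) we obtain the indicators of all points.

It remains to exhibit $F$ as a set of maximizers. For each block we choose a product set, and an additive function $\phi_B$ on it, so that the maximizers of $M_B(a)|y_B|+\phi_B(y_B)$ form exactly $V_{a,B}$. Let $\xi_B(a)$ denote the maximum minus the value at $c_B$.
\begin{itemize}
\item For an active lifting block, use $\{y_B:c_B\le y_B\le c'_B\}$ and $\phi_B=\mu_B|y_B|$, where $0<\mu_B<K$. The total slope is positive for $a\in A_B$ and negative otherwise. Here $\xi_B=\mu_B(|c'_B|-|c_B|)\one_{A_B}$.
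\item For a block serving $a^*$, use $\{y_B:c_B\le y_B\le c'_B\}$ and
\[
\phi_B(y_B)=-M_B(a^*)|y_B|-\tfrac12\sum_{t'\in B\setminus\{t\}}|y_{t'}-y^*_{t'}|,
\]
where $t$ is the direction of $\Lambda_B$ and $y^*\in\Lambda_B$. The maximizers form $\{c_B\}$, $\Lambda_B$, or $\{c'_B\}$ according as the integer $M_B(a)-M_B(a^*)$ is negative, zero, or positive. This is $V_{a,B}$, because $M_B=\rho_l$ on $A_B$ and $M_B<0$ elsewhere.
\item For any other block, use $\{c_B\}$ and $\phi_B=0$. Here $\xi_B=0$.
\end{itemize}
With $c=(c_B)_B$, the maximum over $y$ of
\begin{equation}\label{eq:expose}
H(a,y)-H(a,c)+\sum_B\big(\phi_B(y_B)-\phi_B(c_B)\big)
\end{equation}
on the product of these sets equals $\sum_B\xi_B(a)$.

Set $\mu_B=1$ outside the family given by (b) for $T=A$, and let $\xi$ be the sum of the $\xi_B$ over all blocks outside that family. By (b), for a large constant $\tau$ the function $\tau-\xi$ is a strictly positive combination of the indicators of the family. So we can choose the remaining $\mu_B>0$ to make $\sum_B\xi_B=\tau$. Then \eqref{eq:expose}, which is $H$ plus an additive function, is maximized exactly on $F$. The $\mu_B$ do not depend on $K$, and there are finitely many configurations, so we may take $K$ larger than all of them.
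\end{proof}

\subsection*{Counting cells}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Define the \emph{color} of a configuration as the sum of the positions of all its base points, modulo $q$. Let $(a,y)$ lie in the cell of a good configuration, and let $B$ serve $a$. Moving $c_B$ along its line changes neither admissibility, nor the set of active blocks, nor any of the sets $V_{a,B'}$. It does produce all $q$ colors. Hence the good cells of any one color cover the union of all good cells.

Take the least frequent color, and cover the points of the bad cells by singletons. By Lemmas~\ref{lem:reach} and~\ref{lem:good}, we obtain a covering by at most
\begin{equation}\label{eq:count}
\tfrac1q\,\#\{\text{configurations}\}+q|A|\,\#\{\text{bad configurations}\}
\end{equation}
$H$-simplices.

Fix the types of all rounds, and draw the base points uniformly, disregarding admissibility. The blocks are then active independently, each with probability at least $\frac12\cdot\frac{s}{2s+3}\ge\frac1{10}$. Let $\beta_l$ be the largest probability that a node of level $l$ is not good. Different children depend on disjoint sets of blocks, so
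\[
\beta_{l_0}\le2\cdot0.9^{\,l_0^2},\qquad \beta_l\le3N_l\,0.9^{(l-1)^2}+g_l^2\beta_{l-1}^2 .
\]
Since $\log N_l=O(l\log l)$, for large $l_0$ we have $4N_l^2\,0.9^{(l-1)^2}\le0.9^{\,l^2/2}$ for all $l\ge l_0$. By induction, $\beta_l\le0.9^{\,l^2/2}$.

Now draw the residues independently and uniformly. A given setting of nonzero type and level $l$ is admissible with probability $l^{-4}$. Summing over the types, the expectation of \eqref{eq:count} is at most
\[
q^{\nu-1}\Big(1+q^2N_L\,0.9^{L^2/2}\Big)\prod_{l\ge l_0}\big(1+2l^{-4}\big)^{3l^2}.
\]
For large $l_0$ this is at most $(1+\epsilon)q^{\nu-1}$, uniformly in $L\geq l_0$. Some choice of residues does at least as well.
\end{proof}

\section{Universal Approximation}\label{sec:upper}

\begin{proposition}\label{prop:dominant}
For every $\epsilon\in(0,1]$ there are $c>0$ and $n_0$ such that $\RBM_n(k_1,\ldots,k_m)$ contains every strictly positive distribution whenever $n\ge n_0$, $R\le cn$, and $k_1\ge(1+\epsilon)q^{n-1}/R$.
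\end{proposition}

\begin{proof}
Choose $l_0$ for Proposition~\ref{prop:core} with tolerance $\epsilon/4$, and so large that $\prod_{l>l_0}(1-l^{-40})\ge(1+\epsilon/4)^{-1}$. Assume $C_1\geq1$, and put $c=1/(2C_1)$.

We first arrange the units $2,\ldots,m$ into a graded address set. A sum of two maxima, of $r'$ and of $r''$ additive functions, is a maximum of $r'r''$ additive functions. So in Lemma~\ref{lem:cover} we may split a unit with $r\geq r'r''$ states into two units with $r'$ and $r''$ states. Put the units in a pool. For $l=l_0+1,l_0+2,\ldots$, with $G=l^{20}$, apply the first applicable rule:
\begin{itemize}
\item If the product of the cardinalities in the pool is less than $G^6$, give all its units level $l$ and stop.
\item If a unit has $r>G^3$ states, split it into units with $G$ and $\lfloor r/G\rfloor$ states. Give the first one level $l$ and return the second to the pool.
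\item Otherwise move units to level $l$ until their product reaches $G$. It is then at most $G^4$.
\end{itemize}
The last two rules leave a pool with product at least $G^2\ge(l+1)^{20}$. So the resulting cardinalities $r_i$ form an $l_0$-graded set $A$. A split retains at least a fraction $1-G^{-2}$ of the joint states, whence $R/(1+\epsilon/4)\le|A|\le R$. There are at most $\log_2n$ coordinates $i$, and $r_i\le(l_0+1+\log_2n)^{120}$.

Take $\nu\le n/2$ and $H$ from Proposition~\ref{prop:core}, and write $M_t(a)=\sum_iM_{t,i}(a_i)$. Use $\nu$ visible units for $y$. For each $i$ use a further block $z_i$ of $b=\lfloor\sqrt n\rfloor$ visible units, with the functions $\Psi^i=\max_e\Psi^i_e$ and $a_i(z_i)$ given by Lemma~\ref{lem:bands} for $r=r_i$. This is possible for large $n$. For large $K'$,
\[
h:=\sum_i\max_{e\in[r_i]}\Big(K'\Psi^i_e(z_i)+\sum_tM_{t,i}(e)\,y_t\Big)=K'\sum_i\Psi^i(z_i)+H(a(z),y).
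\]

Choose a simplex $P_i$ of the partition in each block $z_i$, a simplex $F$ of the covering of $A\times Q^\nu$, and values for the unused visible units. Consider the states with these values, with $z\in P:=\prod_iP_i$, and with $(a(z),y)\in F$. The map $a$ is injective on $P$, and every additive function of $a$ agrees on $P$ with an additive function of $z$. Moreover, $P$ is the set of maximizers of $\sum_i\Psi^i$ plus an additive function. Adding $K'$ times that additive function to the one associated with $F$ shows that our set is empty or an $h$-simplex, once $K'$ is large.

These sets cover $Q^n$, and their number is at most
\[
(1+\epsilon/4)\,\frac{q^{n-1}}{|A|}\prod_i\Big(1+2r_i^2\sqrt{q/b}\Big).
\]
The last product tends to $1$ uniformly as $n\to\infty$. For large $n$ the total is at most $(1+\epsilon/4)^3q^{n-1}/R\le k_1$. Apply Lemma~\ref{lem:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
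Assume $\epsilon\le1$, and take $c$ and $n_0\ge2/c$ from Proposition~\ref{prop:dominant}. For $n<n_0$, a large $C$ forces $S>q^n$, and Lemma~\ref{lem:balanced} applies. Let $n\ge n_0$, and let $k_1$ be the largest cardinality. If $k_1-1\le(S-1)/2$, then Lemma~\ref{lem:balanced} applies again for large $C$.

Otherwise $k_1\ge S/2\ge Cq^{n-1}/(2n)$. If $R\le cn$, Proposition~\ref{prop:dominant} applies directly, since $k_1=J/R$. If $R>cn$, lower $k_2,\ldots,k_m$ one state at a time, deleting any unit that is left with one state, until their product $R'$ lies in $(cn/2,cn]$. For $C\ge8/c$ we have $k_1\ge2q^{n-1}/R'$, so the proposition applies to this submodel.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $k=k_1$ and $\kappa=\sum_{j\ge2}k_j^2$. For $F\subseteq Q^n$, let $\rk F$ be the dimension of the space of restrictions of additive functions to $F$.

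\medskip\noindent\emph{A generic target.}
The functions $\sum_j\max_i\phi_{j,i}$ form a closed cone, since they form a finite union of linear images of polyhedral cones. Approximating the distribution proportional to $e^{Kf}$ shows that $Kf$ is within uniform distance $1+\log J$ of this cone. Dividing by $K$ and letting $K\to\infty$, we see that every function $f$ belongs to it.

Let $E=\{x:|x|\equiv0\bmod q\}$, and consider functions $f$ that are positive on $E$ and zero elsewhere. A representation $f=\sum_j\max_i\phi_{j,i}$ labels each $x$ with the least maximizing index of each unit. Denote the label of the first unit by $i(x)$, and the joint label of the others by $\sigma(x)$. Put $F_i=\{x\in E:i(x)=i\}$.

For a given labeling, $f|_E$ lies in a linear space of dimension at most $\sum_i\rk F_i+\kappa d$. Finitely many proper subspaces cannot cover the positive orthant of $\mathbb R^E$. Hence we can fix $f$ and a representation with
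\begin{equation}\label{eq:rank}
\sum_i\big(|F_i|-\rk F_i\big)\le\kappa d .
\end{equation}
Deleting a point lowers the rank by at most one, so \eqref{eq:rank} also holds for any subsets $F'_i\subseteq F_i$.

Put $\chi_\sigma=\sum_{j\ge2}\phi_{j,\sigma_j}$. If $x\in E$ has label $(i,\sigma)$, then $\phi_{1,i}+\chi_\sigma\le f$, with equality at $x$. Since $f$ vanishes at all neighbors of $x$, this additive function has $x$ as its unique maximizer. Keeping the labels fixed, perturb the $\phi_{1,i}$ slightly so that every $\phi_{1,i}+\chi_\sigma$ has a unique maximizer $x^{i,\sigma}$. We still have $x=x^{i(x),\sigma(x)}$ for all $x\in E$.

\medskip\noindent\emph{Most coordinates hardly affect $\sigma$.}
The label $\sigma(x)$ is determined by the signs of at most $\kappa$ differences $g=\phi_{j,i}-\phi_{j,i'}$ with $j\geq2$. For each $g$, mark the $\lceil n^{2/3}\rceil$ coordinates whose summands have the largest ranges. In total $o(n)$ coordinates are marked. Call the others \emph{light}, and call $x$ \emph{stable} if no change of at most two light coordinates alters $\sigma(x)$.

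Let $w$ be the smallest of the ranges marked for $g$. If $w=0$, then $g$ does not depend on the light coordinates. Otherwise, changing two of them can alter the sign of $g$ only if $|g(x)|\le2w$. By \eqref{eq:LO}, only $O(\kappa n^{-1/3})q^n=o(q^{n-1})$ points are unstable.

Let $e_\sigma\le k$ be the number of stable points of $E$ with label $\sigma$. Define $\delta\geq0$ by
\begin{equation}\label{eq:delta}
(1-\delta)kR=\sum_\sigma e_\sigma=(1-o(1))\,q^{n-1}.
\end{equation}
We will prove
\begin{equation}\label{eq:goal}
\delta\ge\frac{R}{2R+4q^4n}-o(1),
\end{equation}
and may assume $\delta<1/2$. Call $\sigma$ \emph{full} if $e_\sigma\ge(1-2\delta)k$. By Markov's inequality, at least $R/2$ labels are full.

Fix distinct light coordinates $t,t'$. Adding $1$ to $x_t$ and subtracting $1$ from $x_{t'}$, modulo $q$, divides $E$ into orbits of size $q$. At least $e_\sigma/q$ orbits contain a stable point with label $\sigma$, and all points of such an orbit have this label. Therefore, for full $\sigma$ and every $v\in Q$,
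\begin{equation}\label{eq:uniform}
|\{i:x^{i,\sigma}_t=v\}|\ge(1-2\delta)k/q .
\end{equation}

\medskip\noindent\emph{A light coordinate rarely depends on $\sigma$.}
Let $\sigma,\sigma'$ be full. Choose a bijection $\pi:Q\to Q$ that ranks the values of coordinate $t$ in increasing order of the $t$-th summand of $\chi_{\sigma'}-\chi_\sigma$. If $x_t^{i,\sigma}\ne x_t^{i,\sigma'}$, adding the two strict optimality inequalities gives $\pi(x_t^{i,\sigma'})>\pi(x_t^{i,\sigma})$. By \eqref{eq:uniform}, the number of such $i$ is at most
\[
\sum_i\big(\pi(x_t^{i,\sigma'})-\pi(x_t^{i,\sigma})\big)\le2q\delta k .
\]

For each ordered pair of values $v\ne v'$, select a full $\sigma$ that maximizes $\chi_{\sigma,t}(v')-\chi_{\sigma,t}(v)$. Suppose that for some $i$ all selected labels give the same value $x_t^{i,\sigma}=v$. Then $v$ beats each $v'$ even under the full label most favorable to $v'$, so $x_t^{i,\sigma}=v$ for every full $\sigma$. At most $q^2$ labels are selected. Hence $x_t^{i,\sigma}$ varies with the full label $\sigma$ for at most $2q^3\delta k$ indices $i$.

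\medskip\noindent\emph{Comparing ranks.}
Let $F'_i$ consist of the points of $F_i$ with a full label. Its rank is at most $1$ plus $q$ times the number of coordinates that vary on it. Counting light and marked coordinates separately, \eqref{eq:rank} gives
\[
(1-2\delta)kR/2\ \le\ \sum_i|F'_i|\ \le\ \kappa d+k+2q^4\delta kn+o(kn).
\]
Here $\kappa d=o(k)$, because $k\ge q^{n-1}/R$ and $R\le2^\kappa$. Thus $(1-2\delta)R\le4q^4\delta n+o(n)$, which is \eqref{eq:goal}. Substituting into \eqref{eq:delta}, with $J=kR$, proves the theorem.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item de Bruijn, N.~G., van Ebbenhorst Tengbergen, C., and Kruyswijk, D. (1951). On the set of divisors of a number. \emph{Nieuw Archief voor Wiskunde (2)}, 23, 191--193.
\item Cueto, M.~A., Morton, J., and Sturmfels, B. (2010). Geometry of the restricted Boltzmann machine. \emph{Contemporary Mathematics}, 516, 135--153.
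\item Elias, P. (1954). Error-free coding. \emph{Transactions of the IRE Professional Group on Information Theory}, 4, 29--37.
\item Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society}, 51, 898--902.
\item Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer.
\item Mont\'ufar, G. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. \emph{Kybernetika}, 49(1), 23--39.
\item Mont\'ufar, G. (2014). Universal approximation depth and errors of narrow belief networks with discrete units. \emph{Neural Computation}, 26(7). arXiv:1303.7461.
\item Mont\'ufar, G., and Ay, N. (2011). Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. \emph{Neural Computation}, 23(5), 1306--1319.
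\item Mont\'ufar, G., and Morton, J. (2015a). Discrete restricted Boltzmann machines. \emph{Journal of Machine Learning Research}, 16. arXiv:1301.3529.
\item Mont\'ufar, G., and Morton, J. (2015b). When does a mixture of products contain a product of mixtures? \emph{SIAM Journal on Discrete Mathematics}, 29(1). arXiv:1206.0387.
\item Mont\'ufar, G., and Rauh, J. (2017). Hierarchical models as marginals of hierarchical models. \emph{International Journal of Approximate Reasoning}, 88. arXiv:1508.03606.
\item Smirnov, G. (2026). Deep belief networks are exact. arXiv:2609.05572.
\end{list}

\end{document}
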